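\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ML}{\textup{\texttt{PML-GLUCB}}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\UCB}{\operatorname{UCB}}

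\title{Optimistic Price Competition under Generalized Linear Demands:\\
A Counterexample and a Short Proof with Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ sellers who repeatedly post prices and learn generalized linear demands from their own sales. The main theorem of Bracale, Banerjee, Shi and Sun (2025) asserts that, under their policy \ML, individual regret and the cumulative squared distance to the Nash equilibrium are both $O(N^2\sqrt T\log T)$. We set out to simplify its proof, but \emph{the theorem is false as stated}: in a linear duopoly satisfying all of its hypotheses, each seller's regret is exactly $T/3$ for all large $T$. We therefore prove a corrected theorem. If each seller keeps its previous price whenever a private coin comes up heads, and the confidence bounds are correctly calibrated, then both bounds hold (i) under the original assumptions on the market, (ii) with the original dependence on $N$ and $T$, and (iii) without an exploration phase or communication. The proof is short. Beyond standard single-agent estimates, it uses a variance identity, Minkowski's inequality and strong concavity.
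\end{abstract}

\section{Introduction}

A seller who does not know its demand curve must learn it from the prices it charges. Under competition, its data also depend on the prices of rivals who are learning at the same time. One solution is to begin with a phase of random experimentation \citep{li2024}. \citet{bracale2025}, henceforth BBSS, propose to do without that phase. In their policy \ML, each seller maximizes an upper confidence bound (UCB) on its revenue against the prices its rivals posted in the previous round. Their Theorem~4.1 claims regret $O(N^2\sqrt T\log T)$, and the same bound for the cumulative squared distance to the Nash equilibrium (NE). Any attempt to simplify the proof meets two obstacles.
\begin{enumerate}
\item A seller evaluates its UCB at its own \emph{new} price and its rivals' \emph{old} prices. When all sellers move together, this vector may never be played, so the uncertainty about it need not shrink. The potential lemma meant to handle this (BBSS, Lemma~C.2) is false, and so is the theorem.
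\item The proof bounds lost revenue by the squared distance to the best response. This fails when the best response is an endpoint of the price interval at which revenue has nonzero slope, a case the assumptions allow.
\end{enumerate}
The second obstacle calls only for a different argument. The first calls for a change to the policy, and we show that occasionally leaving one's price unchanged is enough.

\subsection{Related Literature and Main Idea}

\textbf{Demand learning under competition.} \citet{li2024} obtain regret of order $\sqrt T$ for linear demand after initial exploration. \citet{wu2026} study sellers who add independent perturbations to least-squares prices, and \citet{light2026} show that correlated experiments can change the limiting equilibrium. The model, the estimator and the UCB used here are those of BBSS. We know of no other proof of their theorem and of no earlier counterexample. The confidence bound and the optimism step below are standard \citep{filippi2010,abbasi2011,russac2020}. Passing through the distance to the NE by contraction is the strategy of BBSS.

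\medskip\noindent
\textbf{Synchronization and inertia.} \citet{hansen2021} and \citet{douglas2024} show that competing UCB learners with finitely many prices can synchronize and miss the NE. Their learners ignore rivals' prices, whereas ours observe them and fit a correct model. The symmetry argument that opens Appendix~\ref{app:common} is of the kind used by \citet{douglas2024}. Inertia is a classical device in learning in games \citep{young2004,marden2009}, and \citet{lei2020} analyze randomized inexact best responses under contraction. The closest precedent for our repair is \citet{liu2021}. They show that UCB players in a matching market can cycle, and they break the cycles by the same rule of repeating the last action at random. There the coin prevents collisions. Here it makes unilateral price changes identifiable from the data.

\medskip\noindent
\textbf{Main idea: independent coins separate the sellers' moves.} Suppose seller $i$ wants to change its price by $\Delta_i$ and does so with probability $1-\varepsilon$, independently of the others. The posted vector $\p$ then has diagonal covariance, so for every positive semidefinite $A$,
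\begin{equation}\label{eq:variance}
\E\,\p^\top A\p=(\E\p)^\top A(\E\p)+\operatorname{tr}\big(A\operatorname{Cov}(\p)\big)\ \ge\ \varepsilon(1-\varepsilon)\sum_{i}\Delta_i^2A_{ii}.
\end{equation}
Take $A$ to be the inverse design matrix. The sum on the right then measures the uncertainty of all $N$ unilateral moves. The left side concerns a vector that is actually played, so the ordinary elliptical potential argument controls it.

\subsection{Contributions}

\textbf{(1) A counterexample.} Theorem~\ref{thm:false} refutes both conclusions of BBSS's Theorem~4.1, with independent demand shocks and arbitrary tie-breaking. With a common shock, no admissible choice of regularization or confidence level avoids linear regret (Proposition~\ref{prop:common}).

\medskip\noindent
\textbf{(2) A short proof of the claimed rates for a repaired policy.} Theorem~\ref{thm:main} gives both bounds for \ML\ with inertia, including markets whose best responses lie on the boundary. The only bandit result we use without proof is the single-agent self-normalized inequality of \citet{abbasi2011}. No lemma of BBSS is assumed.

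\medskip\noindent
\textbf{Notation.} Let $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, and $\|\x\|_A^2=\x^\top A\x$. The vector $\p_{-i}$ is $\p$ without its $i$-th entry, and $(x,\p_{-i})$ is $\p$ with that entry replaced by $x$. The all-ones vector is $\mathbf 1$ and the $i$-th basis vector is $\mathbf e_i$.

\medskip\noindent
\textbf{Organization of the paper.} Sections~\ref{sec:setting} and~\ref{sec:algo} describe the market and the policy. Section~\ref{sec:regret} states the results, and Section~\ref{sec:limits} lists what remains open. The appendices contain the full proofs.

\section{Problem Setting}\label{sec:setting}

Seller $i\in[N]$ chooses prices in $\cP_i=[\underline p_i,\bar p_i]$, where $0\le\underline p_i<\bar p_i<\infty$. Put $\cP=\prod_i\cP_i$ and $B_p^2=\sum_i\bar p_i^2$. The horizon $T\ge2$ is known and the initial vector $\p^{(0)}\in\cP$ is arbitrary. In round $t\in[T]$ the sellers simultaneously post $\p^{(t)}$. Seller $i$ then sees $\p^{(t)}$ and its own demand $y_i^{(t)}$ only.

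Let $\cF^{(t)}$ be generated by everything that happens up to the end of round $t$. Given $\cF^{(t-1)}$ and the sellers' randomization in round $t$, the demand $y_i^{(t)}$ has density
\[
y\mapsto\exp\{yu-b_i(u)\},\qquad u=\langle\bt_{i,0},\p^{(t)}\rangle,
\]
with respect to a fixed measure whose log-partition function is $b_i\in C^2(\R)$. The mean demand is $\mu_i(u)$, where the increasing link $\mu_i=b_i'$ is known to seller $i$. Demands of different sellers in the same round may be correlated. The three assumptions in this section are Assumptions~2.3, 2.4 and~2.7 of BBSS.

\begin{assumption}[Parameter space]\label{as:param}
The unknown $\bt_{i,0}$ lies in a known compact convex set $\Theta_i=[-\bar\beta_i,-\underline\beta_i]\times K_i$, where the interval is the range of the $i$-th coordinate and $\underline\beta_i>0$. All elements of $\Theta_i$ have norm at most $B_{\theta_i}$.
\end{assumption}

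\begin{assumption}[Link]\label{as:link}
On the interval $\cU_i=\{\langle\bt,\p\rangle:\bt\in\Theta_i,\ \p\in\cP\}$, the link is $C^2$ and satisfies $0\le\mu_i\le B_i$, $\mu_i'\ge c_{\mu_i}>0$ and $|\mu_i''|\le B_i''$. On all of $\R$, $\mu_i'\le L_{\mu_i}$.
\end{assumption}

\subsection{Regret and Nash equilibrium}

Expected revenue is $\rev_i(x|\p_{-i})=x\,\mu_i(\langle\bt_{i,0},(x,\p_{-i})\rangle)$. Its maximizer over $\cP_i$ is the best response $\Gamma_i(\p_{-i})$, and $\bG(\p)=(\Gamma_i(\p_{-i}))_{i\in[N]}$. Define the revenue gap and the regret by
\[
G_i(x|\p)=\rev_i(\Gamma_i(\p_{-i})|\p_{-i})-\rev_i(x|\p_{-i}),\qquad
\Reg_i(T)=\sum_{t=1}^T\E\,G_i(p_i^{(t)}|\p^{(t)}).
\]

\begin{assumption}[Concavity and contraction]\label{as:game}
There is $\xi_i>0$ such that $\rev_i(\cdot|\p_{-i})$ is $\xi_i$-strongly concave on $\cP_i$ for all $\p\in\cP$. The map $\bG$ is $L_{\bG}$-Lipschitz in the Euclidean norm, with $L_{\bG}<1$.
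\end{assumption}

By Banach's theorem there is a unique NE $\p^\star=\bG(\p^\star)$. Strong concavity and first-order optimality, at an interior or a boundary maximizer, give
\begin{equation}\label{eq:growth}
\tfrac{\xi_i}{2}\big(x-\Gamma_i(\p_{-i})\big)^2\le G_i(x|\p)\le\bar p_iB_i .
\end{equation}

\begin{example}[A linear duopoly]\label{ex:duo}
Let $N=2$, $\cP=[4,5]^2$ and, for $\{i,j\}=\{1,2\}$,
\[
y_i=18-3p_i+2p_j+\eta_i,\qquad \eta_i\sim\mathcal N(0,1).
\]
Here the reference measure is $\mathcal N(18,1)$, $b_i(u)=18u+u^2/2$ and $\mu_i(u)=18+u$. Take $\Theta_i=[-4,-2]\times[1,3]$, $B_{\theta_i}=5$ and $c_{\mu_i}=L_{\mu_i}=1$. Then $\cU_i=[-16,7]$, on which $2\le\mu_i\le25$. Moreover $\xi_i=6$, $\Gamma_i(p_j)=3+p_j/3\in(4,5)$ and $L_{\bG}=1/3$. All three assumptions hold, $\p^\star=(9/2,9/2)$, and
\begin{equation}\label{eq:diaggap}
G_i(x|(x,x))=\tfrac43\big(x-\tfrac92\big)^2 .
\end{equation}
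\end{example}

\section{Algorithm}\label{sec:algo}

\textbf{Penalized MLE.} For $\lambda>0$, seller $i$ forms the design matrix and the penalized score
\[
V_i^{(t)}=\frac{\lambda}{c_{\mu_i}}I+\sum_{s=1}^t\p^{(s)}\p^{(s)\top},\qquad
Z_i^{(t)}(\bt)=\sum_{s=1}^t\big(y_i^{(s)}-\mu_i(\langle\bt,\p^{(s)}\rangle)\big)\p^{(s)}-\lambda\bt .
\]
We abbreviate $\|\x\|_{i,t}^2=\x^\top(V_i^{(t)})^{-1}\x$. The estimate used in round $t$ is
\begin{equation}\label{eq:est}
\widetilde\bt_i^{(t)}\in\operatorname*{argmin}_{\bt\in\cS_i}\|Z_i^{(t-1)}(\bt)\|_{i,t-1},
\end{equation}
where $\cS_i$ is either $\Theta_i$ or the ball $\{\|\bt\|\le B_{\theta_i}\}$. With the ball, this is the projected penalized MLE of BBSS, equations (6)--(8).

\medskip\noindent
\textbf{Pricing policy via UCB.} For $\delta\in(0,1)$, the confidence radius and the index of BBSS are
\begin{align}
\rho_i^{(t)}&=\frac{2L_{\mu_i}}{c_{\mu_i}}\bigg(L_{\mu_i}\sqrt{2\log\frac T\delta+N\log\Big(1+\frac{B_p^2t}{N\lambda}\Big)}+B_{\theta_i}\sqrt{c_{\mu_i}\lambda}\bigg),\label{eq:rho}\\
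\UCB_i^{(t)}(x)&=x\,\mu_i\big(\langle\widetilde\bt_i^{(t)},(x,\p_{-i}^{(t-1)})\rangle\big)+\rho_i^{(t-1)}x\,\|(x,\p_{-i}^{(t-1)})\|_{i,t-1}.\label{eq:ucb}
\end{align}
We call the two terms of \eqref{eq:ucb} the \emph{estimated revenue} and the \emph{bonus}. Ties in any optimization are broken by fixed measurable rules. Algorithm~\ref{alg} with $\varepsilon=0$ and $\cS_i$ the ball is \ML.

\begin{algorithm}[h]
\caption{\ML\ with inertia $\varepsilon\in[0,1)$, as run by seller $i$}\label{alg}
\begin{algorithmic}
\FOR{$t=1$ \textbf{to} $T$}
\STATE Compute $\widetilde\bt_i^{(t)}$ and a \emph{proposal} $\widehat p_i^{(t)}\in\operatorname{argmax}_{x\in\cP_i}\UCB_i^{(t)}(x)$.
\STATE Toss a fresh private coin that shows heads with probability $\varepsilon$.
\STATE Post $p_i^{(t)}=p_i^{(t-1)}$ on heads and $p_i^{(t)}=\widehat p_i^{(t)}$ on tails.
\STATE Observe $\p^{(t)}$ and $y_i^{(t)}$.
\ENDFOR
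\end{algorithmic}
\end{algorithm}

\noindent
\textbf{Calibration.} To justify the radius \eqref{eq:rho} we use \emph{calibrated} inputs, meaning that for all $i$
\[
c_{\mu_i}\le1\le L_{\mu_i}\qquad\text{and}\qquad\mu_i'(\langle\bt,\p\rangle)\ge c_{\mu_i}\quad\text{for all }\bt\in\cS_i,\ \p\in\cP .
\]
This does not restrict the market. A seller can always take $\cS_i=\Theta_i$ and replace its bounds by $\min(c_{\mu_i},1)$ and $\max(L_{\mu_i},1)$. The inputs of Example~\ref{ex:duo} are calibrated for both choices of $\cS_i$, so the counterexample does not come from miscalibration.

\section{Regret Analysis}\label{sec:regret}

Theorem~4.1 of BBSS makes the following claim for \ML. Under Assumptions~\ref{as:param}--\ref{as:game}, if $\delta=T^{-\gamma}$ for a fixed $\gamma>1$ and $\max_jc_{\mu_j}B_p^2\le\lambda\le O(N\log T)$, then for all $i$, up to an additive constant,
\begin{equation}\label{eq:claim}
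\Reg_i(T)=O(N^2\sqrt T\log T),\qquad\sum_{t=1}^T\E\|\p^{(t)}-\p^\star\|^2=O(N^2\sqrt T\log T).
\end{equation}
We prove \eqref{eq:claim} with inertia and disprove it without. Constants hidden in $O(\cdot)$ and $\lesssim$ may depend on $\gamma$, on $L_{\bG}$ and on upper bounds for $\bar p_j,B_{\theta_j},B_j,B_j'',L_{\mu_j},1/c_{\mu_j},1/\xi_j$. They do not depend on $N$, $T$, $\lambda$ or $\varepsilon$.

\begin{theorem}[Regret with inertia]\label{thm:main}
Let Assumptions~\ref{as:param}--\ref{as:game} hold. Suppose all sellers run Algorithm~\ref{alg} with calibrated inputs, $\varepsilon\in(0,1)$, $\delta=T^{-\gamma}$ for a fixed $\gamma>1$, and $\lambda\ge\max_jc_{\mu_j}B_p^2$. Put $v=\varepsilon(1-\varepsilon)$. Then for every $i$,
\begin{equation}\label{eq:main}
\Reg_i(T)+\sum_{t=1}^T\E\|\p^{(t)}-\p^\star\|^2\ \lesssim\ \frac Nv+N\sqrt{\Big(N+\frac1v\Big)(\lambda+N\log T)\,T\log T}.
\end{equation}
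In particular, \eqref{eq:claim} holds if $\lambda=O(N\log T)$ and $\frac1{2N}\le\varepsilon\le1-\frac1{2N}$, for instance with fair coins.
\end{theorem}

\begin{proof}[\bf Proof Sketch]
Let $\x_i^{(t)}=(\widehat p_i^{(t)},\p_{-i}^{(t-1)})$. By optimism, the gap of a proposal against last round's prices is at most twice the bonus at $\x_i^{(t)}$. Inequality \eqref{eq:variance} lets us sum these bonuses.

\begin{lemma}[Elliptical potential with inertia]\label{lem:pot}
Let $\varepsilon\in(0,1)$ and $\lambda\ge\max_jc_{\mu_j}B_p^2$. For any $\cF^{(t-1)}$-measurable proposals $\widehat p_i^{(t)}\in\cP_i$,
\[
\sum_{t=1}^T\sum_{i=1}^N\E\|\x_i^{(t)}\|_{i,t-1}^2\le2\Big(N+\frac1v\Big)\Big(1+2N\log\Big(1+\frac TN\Big)\Big).
\]
\end{lemma}

By Cauchy--Schwarz, the total gap $S$ of all proposals is then bounded as in \eqref{eq:main}. Let $D$ be the cumulative squared distance to $\p^\star$. Contraction and Minkowski's inequality give $\sqrt D\le L_{\bG}\sqrt D+O(\sqrt{S+N/v})$, so $D\lesssim S+N/v$. Finally, moving the rivals' prices at most doubles a gap, up to a quadratic error. This gives $\Reg_i(T)\lesssim S+D+1/v$. The full proof is in Appendices~\ref{app:pot}--\ref{app:main}.
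\end{proof}

\begin{remark}[Comparison with the original argument]
BBSS unroll the contraction over all past rounds, expand the square of the resulting convolution, and bound it by a Schur test. One application of Minkowski's inequality replaces these steps. Inequality \eqref{eq:variance} replaces their invalid potential estimate, and \eqref{eq:transfer} below replaces the Taylor expansion that fails on the boundary. The confidence bound is essentially unchanged.
\end{remark}

\noindent
\textbf{Failure without inertia.} When $\varepsilon=0$, the bonus alone can dictate the whole price path.

\begin{theorem}[Linear regret of \ML]\label{thm:false}
Let $N=2$, $\cP=[4,5]^2$, $\varepsilon=0$, $c_{\mu_1}=c_{\mu_2}=c$ and $\lambda=cB_p^2=50c$. There is a $T_0$, depending only on $c$ and the $\mu_i,L_{\mu_i},B_{\theta_i}$, with the following property. For all $T\ge T_0$, all $\delta\in(0,1)$, all initial prices, all realized demands and all $t\in[T]$,
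\[
\p^{(t)}=\begin{cases}(4,4)&\text{if $t\ge76$ and $t$ is even},\\(5,5)&\text{otherwise}.\end{cases}
\]
In Example~\ref{ex:duo}, therefore, $\Reg_i(T)=T/3$ and $\sum_{t=1}^T\|\p^{(t)}-\p^\star\|^2=T/2$ for all $T\ge T_0$, and both parts of \eqref{eq:claim} fail.
\end{theorem}

Our $T_0$ is extremely large, because the theorem covers every demand sequence. If the sellers face a common shock, which the model allows, the failure appears at moderate horizons and for every admissible $\lambda$.

\begin{proposition}\label{prop:common}
In Example~\ref{ex:duo}, let $\eta_1^{(t)}=\eta_2^{(t)}$ for all $t$ and $p_1^{(0)}=p_2^{(0)}$. Let $\varepsilon=0$, and let both sellers use the same type of set $\cS_i$ and post the largest maximizer of their index. Then for all $\lambda>0$, $\delta\in(0,1)$ and $T$,
\[
\Reg_i(T)\ge\frac{T-50\lambda-1}{150}.
\]
\end{proposition}

\begin{remark}[Where the original proof breaks]
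The proof of Lemma~C.2 in BBSS uses the inequality $|p_j|\sqrt{(V^{-1})_{jj}}\le\|\p\|_{V^{-1}}$. Take $N=2$, $\p=\mathbf 1$ and $V=I+s\mathbf 1\mathbf 1^\top$. The left side is at least $1/\sqrt2$, while the right side is $\sqrt{2/(1+2s)}\to0$. The lemma itself asserts that $\sum_{t,i}\|\x_i^{(t)}\|_{i,t-1}=O(\sqrt{T\log T})$ for fixed $N$ and $\lambda$. On the path of Theorem~\ref{thm:false}, every term with $t\ge76$ is at least $1/10$.
\end{remark}

\section{Limitations and future directions}\label{sec:limits}

Theorem~\ref{thm:main} concerns a modified policy, so it is not a proof of the theorem of BBSS as stated. By Theorem~\ref{thm:false}, no such proof exists. Our counterexamples use sellers with the same price interval and the same design matrix. We do not know whether a natural heterogeneity condition would rescue the unmodified policy. We also leave open whether the factor $N^2$ is necessary, and whether the last price vector, rather than the time average, approaches the NE.

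\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari (2011). Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24.

\bibitem[Bracale et~al.(2025)]{bracale2025}
D.~Bracale, M.~Banerjee, C.~Shi and Y.~Sun (2025). Online price competition under generalized linear demands. arXiv:2511.10718.

\bibitem[Douglas et~al.(2024)]{douglas2024}
C.~Douglas, F.~Provost and A.~Sundararajan (2024). The illusion of collusion. arXiv:2411.16574, version of February 2026.

\bibitem[Filippi et~al.(2010)]{filippi2010}
S.~Filippi, O.~Capp\'e, A.~Garivier and C.~Szepesv\'ari (2010). Parametric bandits: the generalized linear case. \emph{Advances in Neural Information Processing Systems} 23.

\bibitem[Hansen et~al.(2021)]{hansen2021}
K.~T. Hansen, K.~Misra and M.~M. Pai (2021). Algorithmic collusion: supra-competitive prices via independent algorithms. \emph{Marketing Science} 40(1).

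\bibitem[Lei et~al.(2020)]{lei2020}
J.~Lei, U.~V. Shanbhag, J.-S. Pang and S.~Sen (2020). On synchronous, asynchronous, and randomized best-response schemes for stochastic Nash games. \emph{Mathematics of Operations Research} 45(1).

\bibitem[Li et~al.(2024)]{li2024}
S.~Li, C.~Shi and S.~Mehrotra (2024). LEGO: optimal online learning under sequential price competition. Preprint.

\bibitem[Light and Wang(2026)]{light2026}
B.~Light and W.~Wang (2026). Conjectural variations in competitive dynamic pricing: a learning foundation via experimentation design and feedback structure. arXiv:2602.12888.

\bibitem[Liu et~al.(2021)]{liu2021}
L.~T. Liu, F.~Ruan, H.~Mania and M.~I. Jordan (2021). Bandit learning in decentralized matching markets. \emph{Journal of Machine Learning Research} 22. arXiv:2012.07348.

\bibitem[Marden et~al.(2009)]{marden2009}
J.~R. Marden, G.~Arslan and J.~S. Shamma (2009). Joint strategy fictitious play with inertia for potential games. \emph{IEEE Transactions on Automatic Control} 54(2).

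\bibitem[Russac et~al.(2020)]{russac2020}
Y.~Russac, O.~Capp\'e and A.~Garivier (2020). Algorithms for non-stationary generalized linear bandits. arXiv:2003.10113.

\bibitem[Wu and Zeevi(2026)]{wu2026}
Y.~Wu and A.~Zeevi (2026). Oblivious learning and collusive pricing. arXiv:2606.05363.

\bibitem[Young(2004)]{young2004}
H.~P. Young (2004). \emph{Strategic Learning and Its Limits}. Oxford University Press.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

Let $W_t=B_p^2I+\sum_{s=1}^t\p^{(s)}\p^{(s)\top}$, so that $W_t\preceq V_i^{(t)}$ for all $i$. Put $a_0=1$, and $a_t=\|\p^{(t)}\|^2_{W_{t-1}^{-1}}\le1$ for $t\ge1$. We have $\det W_t=(1+a_t)\det W_{t-1}$ and $a_t\le2\log(1+a_t)$. Together with $\det W_T\le(\operatorname{tr}W_T/N)^N$, this gives the usual potential bound
\begin{equation}\label{eq:epl}
\sum_{t=0}^Ta_t\le1+2\log\frac{\det W_T}{\det W_0}\le1+2N\log\Big(1+\frac TN\Big).
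\end{equation}
Fix $t$ and condition on $\cF^{(t-1)}$. This fixes $A=W_{t-1}^{-1}$ and $\Delta_i=\widehat p_i^{(t)}-p_i^{(t-1)}$. The coordinates of $\p^{(t)}$ are then independent with variances $v\Delta_i^2$, so \eqref{eq:variance} gives $v\sum_i\Delta_i^2A_{ii}\le\E[a_t|\cF^{(t-1)}]$. Also $\|\p^{(t-1)}\|_A^2\le a_{t-1}$, because $W_s$ increases with $s$. Since $\x_i^{(t)}=\p^{(t-1)}+\Delta_i\mathbf e_i$,
\[
\sum_i\|\x_i^{(t)}\|_{i,t-1}^2\le\sum_i\|\x_i^{(t)}\|_A^2\le2N\|\p^{(t-1)}\|_A^2+2\sum_i\Delta_i^2A_{ii}\le2Na_{t-1}+\frac2v\,\E[a_t|\cF^{(t-1)}].
\]
Take expectations, sum over $t$, and apply \eqref{eq:epl}.\qed

\section{Proof of the confidence bound}\label{app:conf}

\begin{lemma}\label{lem:conf}
Let Assumptions~\ref{as:param} and~\ref{as:link} hold and let the inputs be calibrated. For each $i$, with probability at least $1-\delta$, for all $t\in[T]$ and $\p\in\cP$,
\[
\big|\mu_i(\langle\widetilde\bt_i^{(t)},\p\rangle)-\mu_i(\langle\bt_{i,0},\p\rangle)\big|\le\rho_i^{(t-1)}\|\p\|_{i,t-1}.
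\]
\end{lemma}

The argument is that of \citet{filippi2010}. It uses Theorem~1 of \citet{abbasi2011}, which reads as follows. Let $(\mathcal G_t)$ be a filtration, let $X_t\in\R^N$ be $\mathcal G_{t-1}$-measurable, and let $\eta_t$ be $\mathcal G_t$-measurable with $\E[e^{a\eta_t}|\mathcal G_{t-1}]\le e^{a^2R^2/2}$ for all $a\in\R$. Let $V_t=V_0+\sum_{s=1}^tX_sX_s^\top$ with $V_0\succ0$ fixed. Then, with probability at least $1-\delta$, for all $t\ge0$,
\begin{equation}\label{eq:selfnorm}
\Big\|\sum_{s=1}^t\eta_sX_s\Big\|^2_{V_t^{-1}}\le R^2\Big(2\log\frac1\delta+\log\frac{\det V_t}{\det V_0}\Big).
\end{equation}

\begin{proof}
Write $c=c_{\mu_i}$ and $L=L_{\mu_i}$. Let $\mathcal G_{t-1}$ be generated by $\cF^{(t-1)}$ and the coins of round $t$. Put $X_t=\p^{(t)}$, $u=\langle\bt_{i,0},\p^{(t)}\rangle$ and $\eta_t=y_i^{(t)}-\mu_i(u)$. Since $b_i''\le L\le L^2$,
\[
\log\E[e^{a\eta_t}|\mathcal G_{t-1}]=b_i(u+a)-b_i(u)-ab_i'(u)\le L^2a^2/2 .
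\]
So \eqref{eq:selfnorm} applies with $R=L$ and $V_t=V_i^{(t)}$. Since $c\le1$, the trace bound gives $\det V_t/\det V_0\le(1+B_p^2t/(N\lambda))^N$. Also $\|\lambda\bt_{i,0}\|_{i,t}\le B_{\theta_i}\sqrt{c\lambda}$. Hence, with probability at least $1-\delta$,
\[
\|Z_i^{(t)}(\bt_{i,0})\|_{i,t}\le\frac{c}{2L}\rho_i^{(t)}\qquad\text{for all }t.
\]
On this event, fix $t$ and write $\mathbf d=\widetilde\bt_i^{(t)}-\bt_{i,0}$, $V=V_i^{(t-1)}$ and $Z=Z_i^{(t-1)}$. The segment from $\bt_{i,0}$ to $\widetilde\bt_i^{(t)}$ lies in $\cS_i$, where the link has slope at least $c$. This fact, Cauchy--Schwarz and the minimality in \eqref{eq:est} give
\[
c\|\mathbf d\|_V^2\le\big\langle\mathbf d,\,Z(\bt_{i,0})-Z(\widetilde\bt_i^{(t)})\big\rangle\le2\|\mathbf d\|_V\|Z(\bt_{i,0})\|_{V^{-1}} .
\]
Thus $L\|\mathbf d\|_V\le\rho_i^{(t-1)}$. The error to be bounded is at most $L|\langle\mathbf d,\p\rangle|\le L\|\mathbf d\|_V\|\p\|_{V^{-1}}$.
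\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Define the finite quantities
\[
S=\sum_{t=1}^T\sum_{i=1}^N\E\,G_i(\widehat p_i^{(t)}|\p^{(t-1)}),\qquad D=\sum_{t=0}^T\E\|\p^{(t)}-\p^\star\|^2 .
\]

\paragraph{STEP 1: Bound for $S$.} Let $z=\Gamma_i(\p_{-i}^{(t-1)})$. On the event of Lemma~\ref{lem:conf},
\[
\rev_i(z|\p_{-i}^{(t-1)})\le\UCB_i^{(t)}(z)\le\UCB_i^{(t)}(\widehat p_i^{(t)})\le\rev_i(\widehat p_i^{(t)}|\p_{-i}^{(t-1)})+2\bar p_i\rho_i^{(t-1)}\|\x_i^{(t)}\|_{i,t-1}.
\]
Off that event the gap is at most $\bar p_iB_i$. By \eqref{eq:rho} and $B_p^2/\lambda\le1/c_{\mu_i}$, we have $\rho_i^{(t-1)}\lesssim\sqrt{\lambda+N\log T}$. Cauchy--Schwarz over the $NT$ terms and Lemma~\ref{lem:pot} now give
\begin{align}
S&\lesssim NT\delta+\sqrt{\lambda+N\log T}\,\Big(NT\sum_{t,i}\E\|\x_i^{(t)}\|_{i,t-1}^2\Big)^{1/2}\nonumber\\
&\lesssim N+N\sqrt{(N+1/v)(\lambda+N\log T)\,T\log T}.\label{eq:S}
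\end{align}

\paragraph{STEP 2: Bound for $D$.} For continuous $\varphi\ge0$ on $\cP_i$, the coin gives $\E\varphi(p_i^{(t)})=\varepsilon\E\varphi(p_i^{(t-1)})+(1-\varepsilon)\E\varphi(\widehat p_i^{(t)})$. Summing over $t$, rearranging and using $1-\varepsilon\ge v$, we get
\begin{equation}\label{eq:lazy}
\sum_{t=0}^T\E\varphi(p_i^{(t)})\le\sum_{t=1}^T\E\varphi(\widehat p_i^{(t)})+\frac{\varphi(p_i^{(0)})}{v}.
\end{equation}
Taking $\varphi(x)=(x-p_i^\star)^2$ and summing over $i$ yields $D\le\sum_{t=1}^T\E\|\widehat\p^{(t)}-\p^\star\|^2+B_p^2/v$. By contraction,
\[
\|\widehat\p^{(t)}-\p^\star\|\le\|\widehat\p^{(t)}-\bG(\p^{(t-1)})\|+L_{\bG}\|\p^{(t-1)}-\p^\star\| .
\]
Apply Minkowski's inequality for the norm $(\sum_t\E|\cdot|^2)^{1/2}$, and bound the first term by \eqref{eq:growth}. With $\xi=\min_i\xi_i$,
\begin{equation}\label{eq:D}
\sqrt D\le\sqrt{2S/\xi}+L_{\bG}\sqrt D+B_p/\sqrt v,\qquad\text{so}\qquad D\lesssim S+N/v .
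\end{equation}

\paragraph{STEP 3: Regret bound.} Let $H_i=B_{\theta_i}(L_{\mu_i}+B_{\theta_i}\bar p_iB_i'')$ and $C_i=H_i^2/\xi_i$. We claim that for all $x\in\cP_i$ and $\p,\p'\in\cP$,
\begin{equation}\label{eq:transfer}
G_i(x|\p')\le2G_i(x|\p)+C_i\|\p-\p'\|^2 .
\end{equation}
Indeed, $\partial_x\rev_i(x|\p_{-i})=\mu_i(u)+(\bt_{i,0})_i\,x\,\mu_i'(u)$ with $u=\langle\bt_{i,0},(x,\p_{-i})\rangle\in\cU_i$. So the function $\rev_i(\cdot|\p'_{-i})-\rev_i(\cdot|\p_{-i})$ is Lipschitz with constant $h=H_i\|\p-\p'\|$. With $z=\Gamma_i(\p_{-i})$ and $z'=\Gamma_i(\p'_{-i})$, this gives
\[
G_i(x|\p')\le G_i(x|\p)-G_i(z'|\p)+h|x-z|+h|z'-z| .
\]
By \eqref{eq:growth}, every $w\in\cP_i$ satisfies $h|w-z|\le\frac{\xi_i}2(w-z)^2+\frac{h^2}{2\xi_i}\le G_i(w|\p)+\frac{h^2}{2\xi_i}$. Using this for $w=x$ and $w=z'$ proves \eqref{eq:transfer}.

Now apply \eqref{eq:transfer}, then \eqref{eq:lazy} with $\varphi=G_i(\cdot|\p^\star)$, then \eqref{eq:transfer} again:
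\begin{align*}
\Reg_i(T)&\le2\sum_{t=1}^T\E\,G_i(p_i^{(t)}|\p^\star)+C_iD\\
&\le2\sum_{t=1}^T\E\,G_i(\widehat p_i^{(t)}|\p^\star)+\frac{2\bar p_iB_i}{v}+C_iD\ \le\ 4S+3C_iD+\frac{2\bar p_iB_i}{v}.
\end{align*}
Together with \eqref{eq:S} and \eqref{eq:D}, this is \eqref{eq:main}. If $\frac1{2N}\le\varepsilon\le1-\frac1{2N}$, then $1/v\le4N$, and \eqref{eq:claim} follows for $\lambda=O(N\log T)$.\qed

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}

Suppose that $\p^{(s)}=(x_s,x_s)$ for $1\le s<t$, and put $\ell=\lambda/c$ and $m=\sum_{s=1}^{t-1}x_s^2$. Both sellers have design matrix $\ell I+m\mathbf 1\mathbf 1^\top$. Its eigenvalues are $\ell$ along $(1,-1)$ and $\ell+2m$ along $\mathbf 1$. If the rival's last price was $q$, the bonus of seller $i$ at $x$ is therefore
\begin{equation}\label{eq:bonus}
\frac{\rho_i^{(t-1)}}{\sqrt{2\ell}}\sqrt{f(x)},\qquad f(x)=x^2\big[(x-q)^2+\kappa(x+q)^2\big],\qquad\kappa=\frac{\ell}{\ell+2m}\in(0,1].
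\end{equation}
In the theorem, $\ell=50$.

\paragraph{STEP 1: The bonus selects an endpoint.} For $x,q\in[4,5]$ we have $f(x)\le2x^2(x^2+q^2)\le2500$. The function $f$ is also convex on $[4,5]$. Indeed, $x^2(x+q)^2$ is convex there, and with $w=x/q\ge4/5$,
\[
\partial_x^2\big[x^2(x-q)^2\big]=2q^2(6w^2-6w+1)>0 .
\]
Suppose $|f(5)-f(4)|\ge4/75$, and let $e\in\{4,5\}$ be the endpoint where $f$ is larger. Convexity gives $f(e)-f(x)\ge\frac4{75}|x-e|$, and $\sqrt{f(e)}+\sqrt{f(x)}\le100$. So the bonus at $e$ exceeds the bonus at $x$ by at least $\rho_i^{(t-1)}|x-e|/18750$.

Whatever the data, $\|\widetilde\bt_i^{(t)}\|\le B_{\theta_i}$. The estimated revenue is thus Lipschitz in $x$ with constant $\Lambda_i=|\mu_i(0)|+(\sqrt{50}+5)L_{\mu_i}B_{\theta_i}$. By \eqref{eq:rho}, $\rho_i^{(t-1)}\ge(2L_{\mu_i}^2/c)\sqrt{2\log T}$. Choose $T_0$ so that this lower bound exceeds $18750\Lambda_i$ for $i=1,2$ and all $T\ge T_0$. Then $e$ is the unique maximizer of $\UCB_i^{(t)}$.

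\paragraph{STEP 2: The path.} Direct evaluation gives
\[
f(5)-f(4)=\begin{cases}738+18q^2&\text{if }\kappa=1,\\25+1001\kappa&\text{if }q=4,\\1204\kappa-16&\text{if }q=5.\end{cases}
\]
The last expression is at least $4/75$ for $\kappa\ge1/75$, and at most $-3/19$ for $\kappa\le1/76$. We apply Step~1 inductively.

In round 1 we have $\kappa=1$, so both sellers post 5, whatever $\p^{(0)}$ is. As long as only the price 5 has been posted, $m=25(t-1)$ and $\kappa=1/t$. Hence both post 5 through round 75, and both post 4 in round 76. From then on $\kappa\le1/76$, so both answer 4 with 5 and 5 with 4. This is the stated path.

In Example~\ref{ex:duo}, each round of this path contributes $1/3$ to the regret, by \eqref{eq:diaggap}, and $1/2$ to the squared distance.\qed

\begin{remark}
Our $V_i^{(t)}$ follows equation (7) of BBSS. Their pseudocode also adds $\p^{(0)}\p^{(0)\top}$ to it. Under that convention, start from $\p^{(0)}=(5,5)$. Then $\kappa=1/(t+1)$ in the first phase, the alternation begins in round 75, and the regret is again $T/3$. Proposition~\ref{prop:common} also holds under that convention, since the extra term only decreases $\kappa$.
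\end{remark}

\section{Proof of Proposition~\ref{prop:common}}\label{app:common}

If the sellers have posted equal prices so far, they have seen equal demands. For a linear link the minimizer in \eqref{eq:est} is unique, so their estimates agree after swapping coordinates, and their indices coincide. By induction, $\p^{(t)}=(x_t,x_t)$ for all $t$.

Thus \eqref{eq:bonus} applies with $\ell=\lambda$. Since $\rho_i^{(t-1)}\ge10\sqrt\lambda$, the factor in front of $\sqrt f$ is at least $5\sqrt2>7$. Let $t-1\ge50\lambda$. Then $m\ge16(t-1)$ gives $\kappa\le1/1600$. Suppose that $q=x_{t-1}$ and $x$ both lie in $J=[4.4,4.6]$. Then
\[
\sqrt{f(x)}\le4.6\sqrt{0.2^2+9.2^2/1600}<1.41,\qquad\min\big(\sqrt{f(4)},\sqrt{f(5)}\big)\ge1.6 .
\]
The bonus at either endpoint therefore exceeds the bonus at $x$ by more than $7\cdot0.19>5/4$. The estimated revenue is a quadratic in $x$ with leading coefficient at least $-5$. At $x$ it exceeds the larger of its two endpoint values by at most $5(x-4)(5-x)\le5/4$. So $x$ does not maximize the index.

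It follows that $x_{t-1}$ and $x_t$ are not both in $J$. By \eqref{eq:diaggap}, these two rounds together cost each seller at least $1/75$. The rounds in $[50\lambda,T]$ contain at least $(T-50\lambda-1)/2$ disjoint consecutive pairs, which proves the bound.\qed

\end{document}
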